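# The Price of Moving Advice: Bandit Learning against Dynamic Strategies in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider prediction with expert advice when three things evolve gradually over $T$ rounds: the losses of $K$ actions, the strategy of the offline algorithm, and the advice of $N$ experts. Their deviations are at most $D$, $S$ and $V$. We ask what the player must pay for the movement of the advice, which it sees before acting. With full information it pays nothing. With bandit feedback we show that the minimax regret is, up to logarithmic factors,*
$$\sqrt{K(D+V)}+\min\{S,\sqrt S\}\sqrt{KT}+\min\{N,\;K(1+\sqrt{VT}),\;\sqrt{KT}\}.$$
*The lower bound assumes $K\ge5$ and $S\le\min\{D,T/K\}$, and it excludes the case of few experts with very erratic advice. The upper bound needs none of these conditions. One of our tools is an unbiased online rounding of the advice. It shows that a unit of movement in the advice costs only $\tilde O(K)$, whereas a unit of movement by the offline algorithm can cost $\sqrt{KT}$.*

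**Keywords:** Online algorithm; Regret; Deviation; Expert advice; Bandit feedback

## 1. Introduction.

An online player acts for $T$ rounds, pays a loss for each action, and is judged by its regret against an offline algorithm. In the worst case the regret grows like $\sqrt T$. Chiang et al. [4] showed that $T$ can be replaced by the deviation $D$ of the losses, the sum of the squared distances between consecutive loss vectors.

Lee, Chiang and Wu [7] studied a model with two further moving parts. Each of $N$ experts recommends a distribution $\xi_j^t$ over $K$ actions, and these recommendations have deviation at most $V$. The offline algorithm follows a changing mixture of the experts, with total movement at most $S$. For a player who observes the whole loss vector $f^t$, they obtained a regret of
$$O\Big(\sqrt{(D+V)(\ln N+S\ln(NT))}\Big).$$

The roles of $D$ and $S$ have been studied extensively (see e.g. [15]), but that of $V$ seems not to have been examined. Unlike the other two parameters, it measures a movement that the player sees before acting. *Does the player ever have to pay for this movement, and if so, how much?*

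With full information it does not. The algorithm of [7] predicts the loss $\langle f^t,\xi_j^t\rangle$ of expert $j$ by $\langle f^{t-1},\xi_j^{t-1}\rangle$. Its analysis allows any prediction [9], and the prediction $\langle f^{t-1},\xi_j^{t}\rangle$ has error at most $\|f^t-f^{t-1}\|_\infty$. This removes $V$ from the bound.

The answer is different in the bandit setting of Auer et al. [1], which has the same form of advice but reveals only the loss of the chosen action.

**Contributions.** Let $R(D,S,V)$ be the minimax expected regret under bandit feedback, as defined in Section 2, and let
$$F=\sqrt{K(D+V)}+\min\{S,\sqrt S\}\sqrt{KT}+\min\{N,\;K(1+\sqrt{VT}),\;\sqrt{KT}\}.$$

**Theorem 1.1.** *Let $2\le K\le\min\{N,T\}$, $1\le D\le 4T$ and $V\le 4T$. Then $R(D,S,V)=O(F\ln^2(NT))$. If moreover*
$$K\ge5,\qquad S\le\min\{D,\,T/K\},\qquad V\le\max\{(D^2T)^{1/3},\,N^2/K\},$$
*then $R(D,S,V)=\Omega(F)$.*

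The last condition holds for every $V$ once $N\ge2\sqrt{KT}$, and for every $N$ once $T\ge V^3/D^2$.

Thus moving advice has two prices. First, the dependence $\sqrt{D+V}$ of [7], which is avoidable with full information, is both achievable and necessary with bandit feedback. Second, when experts are plentiful, each unit of the total movement $L\le\sqrt{VT}$ of the advice costs about $K$. This holds however finely the movement is spread over time.

**Table 1.** Regret against static offline algorithms under bandit feedback, up to logarithmic factors.

| Advice | Best earlier bound known to us | This paper |
|---|---|---|
| Fixed, one expert per action | $\sqrt{KD}+K$ [14] | the same |
| Total movement $L$ | $\sqrt{KT}$ [1] | $\sqrt{KD}+K(1+L)$ |
| Deviation $V$ | $\sqrt{KT}$ [1] | $\sqrt{K(D+V)}+N$ |

**Related Work.** For bandits without experts, Wei and Luo [12] and Bubeck et al. [3] bounded the regret by the unsquared path length of the losses. Zhang [14] recently obtained $O(K\ln(KT)+\sqrt{KD\ln(KT)})$ for the squared one. This is the closest result to ours, and it is the case $N=K$, $S=V=0$ of our problem. Wei, Luo and Agarwal [13] allow arbitrary advice but give the player a prediction of the whole loss vector, which is unavailable here.

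We borrow several ideas. Replaying an action whose loss was low comes from [3], and [14] showed that such a bias costs only a squared deviation. The sum of an entropy and a log-barrier comes from [2]. Choosing one level of a telescoping sum at random is the debiasing method of [8, 10]. The hidden-window arguments in Theorem 6.1(b) and (c) are in the spirit of [5, 11, 13]. The new ingredients are the rounding of advice in Section 3, the treatment of newly recommended actions in Section 4, and the lower bound of order $\sqrt{KV}$.

## 2. Preliminary.

Let $\Delta_N$ be the set of distributions on $[N]=\{1,\dots,N\}$, and let $\mathrm{RE}$ denote relative entropy. Inequalities and minima between vectors are entrywise. For $m\ge0$, we write $|m|$ for the sum of its entries.

Before the game, an adversary fixes losses $f^t\in[-1,1]^K$, advice $\xi_j^t\in\Delta_K$ and offline strategies $\pi^t\in\Delta_N$. In round $t$ the player sees the advice of that round, plays an action $A_t$, and observes only $y_t=f^t_{A_t}$. With $g_j^t=\langle f^t,\xi_j^t\rangle$, its regret is $\mathbb E\sum_t y_t-\sum_t\langle g^t,\pi^t\rangle$.

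**Definition 2.1.** *Let $d_t=\|f^t-f^{t-1}\|_\infty$ and $v_t=\max_j\|\xi_j^t-\xi_j^{t-1}\|_1$, with $d_1=v_1=0$. Then $R(D,S,V)$ is the least regret that a player knowing the parameters can guarantee whenever*
$$\sum_t d_t^2\le D,\qquad \sum_{t\ge2}\|\pi^t-\pi^{t-1}\|_1\le S,\qquad \sum_t v_t^2\le V.$$

These are the parameters $D_\infty,S_1,V_1$ of [7]. We put $L=\sum_tv_t\le\sqrt{VT}$, and we call the regret *static* when $S=0$. The assumptions in the first sentence of Theorem 1.1 are in force throughout.

**Weights.** Our algorithms work in blocks $\{3n-2,3n-1,3n\}$ for $n\le M=\lfloor T/3\rfloor$. The leftover rounds add at most 4 to the regret and are ignored. In block $n$ the experts receive the weights
$$x^n=\arg\min_{x\in\Delta_N}\Big\{\sum_{k<n}\langle\hat g^k,x\rangle+\Psi_n(x)\Big\},\qquad \Psi_n(x)=\lambda\Big(\frac{\mathrm{RE}(x\|\mathrm{uniform})}{\beta}+\Phi_n(x)\Big).\tag{1}$$
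Here $\hat g^k$ is a loss estimate, $\lambda\ge8$ is an absolute constant, $0<\beta\le1/K$, and $\Phi_n\ge0$ is one of two barriers.

- The *expert barrier* is $-\sum_j\ln x_j$.
- The *action barrier* is $-\sum_i\ln\sum_jx_j\xi_j^{3n-2}(i)$. It is used only when all entries of the advice are positive.

In both cases $x^n$ has full support. Let $B_n$ be the Bregman divergence of $\Psi_n$, and define the convex function
$$\mathrm{St}_n(g)=\sup_{y\in\Delta_N}\{\langle g,x^n-y\rangle-B_n(y,x^n)\}.$$
The following fact is standard.

**Fact 1.** *For every $\pi\in\Delta_N$,*
$$\sum_n\langle\hat g^n,x^n-\pi\rangle\le\Psi_M(\pi)+\sum_n\mathrm{St}_n(\hat g^n)+\sum_{n<M}\sup_x(\Psi_n-\Psi_{n+1})(x).$$

Indeed, let $G_n$ be the objective in (1), with $\Psi_{M+1}=\Psi_M$. Since $G_n(y)=G_n(x^n)+B_n(y,x^n)$, we have
$$\min G_{n+1}\ge\min G_n+\langle\hat g^n,x^n\rangle-\mathrm{St}_n(\hat g^n)-\sup(\Psi_n-\Psi_{n+1}).$$
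Now sum over $n$, and use $\min G_1\ge0$ and $\min G_{M+1}\le G_{M+1}(\pi)$.

We bound $\mathrm{St}_n$ by the next lemma, which is proved in Subsection 2.1.

**Lemma 2.1.** *Let $h\in[0,b]^N$, $q=\langle x^n,h\rangle$ and $|\theta|q\le\lambda/2$. For the action barrier, assume that $h=(\xi_j^{3n-2}(i))_j$ for some action $i$. Then*
$$\mathrm{St}_n(\theta h)\le\theta^2q\min\{q,\beta b\}/\lambda.$$

**Estimates and bets.** Fix weights $x$ of full support, and write
$$p^t=\sum_jx_j\xi_j^t,\qquad \mu^t=\langle p^t,f^t\rangle,\qquad u_i^t=f_i^t-\mu^t,\qquad \sigma_t^2=\sum_ip_i^t(u_i^t)^2.$$
Let $\varepsilon[a,b]=\sum_{a<t\le b}(d_t+v_t)$. This bounds both $|f_i^s-f_i^t|$ and $|\mu^s-\mu^t|$ for $s,t\in[a,b]$. A round $t$ is *plain* if $A_t$ is a fresh draw from $p^t$. We use three operations.

- **Estimate$(t)$.** All rounds of the block containing $t$ are plain. Let $t'$ be the cyclic successor of $t$ in the block, and let $Z=y_t-y_{t'}$. Output $\hat g_j=Z\,\xi_j^t(A_t)/p^t_{A_t}$.
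- **Drop$(t,m)$**, for $0\le m\le p^t$. Draw $A_t$ from $p^t-m+|m|p^t$.
- **Replay$(s,m)$**, for $0\le 2m\le p^s$. Rounds $s-1$ and $s$ are plain. In round $s+1$, play $A=A_s$ again with probability $\frac{m_A}{p_A^s}\big(1-\frac{y_s-y_{s-1}}2\big)$, and otherwise draw from $p^{s+1}$. The vector $m$ is not needed until round $s+1$.

For Estimate$(t)$ we have
$$\mathbb E\,\hat g_j=g_j^t-\mu^{t'},\qquad \mathbb E[Z^2\mid A_t=i]=(u_i^t+\mu^t-\mu^{t'})^2+\sigma_{t'}^2.\tag{2}$$
The shift $\mu^{t'}$ is the same for all experts, so it does not affect the regret.

We call Drop and Replay *bets*. The *cost* of a bet is its expected loss minus that of plain play. The next lemma, proved in Subsection 2.2, shows that bets earn money when the actions have different losses. This income will pay for the variance of the estimates.

**Lemma 2.2.** *(a) If $\varepsilon\ge\varepsilon[t-2,t]$, the costs of* Replay$(t-1,m)$ *and* Drop$(t,m)$ *sum to at most*
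$$-\tfrac14\sum_im_i(u_i^t)^2+|m|\varepsilon^2.$$

*(b) If $\varepsilon\ge\varepsilon[t-1,t+1]$, the costs of* Replay$(t,m)$ *and* Drop$(t,m)$ *sum to at most*
$$-\tfrac12\sum_im_i(u_i^t)^2+5|m|\varepsilon.$$

### 2.1. Proof of Lemma 2.1.

We may assume $q>0$. Let $\varphi(\rho)=\rho-1-\ln\rho$ and $\rho=\langle y,h\rangle/q$. We claim that $B_n(y,x^n)\ge\lambda\varphi(\rho)$. For the action barrier, this is one of the nonnegative terms of $B_n$. For the expert barrier, $B_n\ge\lambda\sum_j\varphi(y_j/x_j^n)$. The claim follows because $\rho$ is a convex combination of the ratios $y_j/x_j^n$ and $\varphi$ is convex and nonnegative. Hence
$$\mathrm{St}_n(\theta h)\le\sup_{\rho>0}\{\theta q(1-\rho)-\lambda\varphi(\rho)\}=\theta q-\lambda\ln(1+\theta q/\lambda)\le\theta^2q^2/\lambda.$$

Now suppose that $\beta b<q$, and let $\eta=\beta/\lambda$. Then $\eta|\theta|h_j\le1/2$ for all $j$. Since $B_n(y,x^n)\ge\mathrm{RE}(y\|x^n)/\eta$,
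$$\mathrm{St}_n(\theta h)\le\theta q+\frac1\eta\ln\sum_jx_j^ne^{-\eta\theta h_j}\le\eta\theta^2\sum_jx_j^nh_j^2\le\eta\theta^2bq.\qquad\square$$

### 2.2. Proof of Lemma 2.2.

The cost of Drop$(t,m)$ is $-\sum_im_iu_i^t$. As $A_{s-1}$ and $A_s$ are independent, the cost of Replay$(s,m)$ is $\sum_im_i(1-z_i/2)u_i^{s+1}$, where $z_i=f_i^s-\mu^{s-1}\in[-2,2]$. Write $u_i=u_i^t$.

In (a) the sum is $-\frac12\sum_im_iz_iu_i$. Here $|z_i-u_i|\le2\varepsilon$, so $z_iu_i\ge u_i^2/2-2\varepsilon^2$.

In (b) we have $|z_i-u_i|\le\varepsilon$ and $|u_i^{t+1}-u_i|\le2\varepsilon$. The coefficient of $m_i$ is therefore
$$-\frac{u_i^2}2+\frac{(u_i-z_i)u_i}2+\Big(1-\frac{z_i}2\Big)(u_i^{t+1}-u_i)\le-\frac{u_i^2}2+\varepsilon+4\varepsilon.\qquad\square$$

## 3. Many Experts with Slow Advice.

The goal of this section is a bound that is logarithmic in $N$.

**Theorem 3.1.** *There is an algorithm, which need not know $L$, with static regret*
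$$O\big(\sqrt{KD\ln N}+K\ln N+K(1+L)\ln^2T\big).$$

### 3.1. A Simple Start.

Suppose first that the advice is constant within each block and that all its entries are at least $1/(KT)$. Define its *growth* as
$$\Gamma=\sum_{t\ge2}\ln\max_{j,i}\frac{\xi_j^t(i)}{\xi_j^{t-1}(i)}.$$

> **Algorithm 1** Betting-Hedge
>
> 1: Use the action barrier and $\lambda=480$.
>
> 2: In block $n$,
>
> 2a: compute $x^n$ by (1), and let $p$ be the common value of $p^t$ in the block,
>
> 2b: let $\omega_i=\min\{p_i,\beta\}+K\beta p_i$ for each $i\in[K]$,
>
> 2c: perform one of five operations, chosen uniformly: Estimate$(t)$ for one of the three rounds $t$, Replay$(3n-1,\omega/4)$, or Drop$(3n,\omega/4)$; all other rounds are plain,
>
> 2d: let $\hat g^n$ be the output of Estimate, or $0$ if a bet was chosen.

The bets are feasible because $\omega\le2p$.

**Lemma 3.1.** *For such advice, the static regret of* Betting-Hedge *is*
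$$O\big(\beta^{-1}\ln N+K\beta D+K\ln(KT)+K\Gamma\big).$$

**Proof.** By (2), the regret against $\pi$ equals $5\,\mathbb E\sum_n\langle\hat g^n,x^n-\pi\rangle$ plus the expected cost of the bets. In Fact 1, the first term is at most $\lambda(\beta^{-1}\ln N+K\ln(KT))$ and the last is at most $\lambda K\Gamma$. It remains to weigh the middle term against the bets.

Condition on the past of block $n$, and put $u=u^{3n}$, $\sigma=\sigma_{3n}$ and $\varepsilon_n=d_{3n-1}+d_{3n}$. In any of the three estimates, $Z$ is within $2\varepsilon_n$ of $u_{A_t}-u_{A_{t'}}$. Thus
$$\mathbb E[Z^2\mid A_t=i]\le2u_i^2+2\sigma^2+8\varepsilon_n^2.$$
When $A_t=i$, Lemma 2.1 with $\theta=Z/p_i$ and $b=1$ gives $\mathrm{St}_n(\hat g^n)\le Z^2\min\{p_i,\beta\}/(\lambda p_i)$. Consequently,
$$5\,\mathbb E\,\mathrm{St}_n(\hat g^n)\le\frac3\lambda\sum_i\min\{p_i,\beta\}(2u_i^2+2\sigma^2+8\varepsilon_n^2)\le\frac1{80}\sum_i\omega_iu_i^2+\frac{K\beta\varepsilon_n^2}{20}.$$
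Since $|\omega|\le2K\beta$, Lemma 2.2(a) bounds the expected cost of the bets in this block by
$$-\frac1{80}\sum_i\omega_iu_i^2+\frac{K\beta\varepsilon_n^2}{10}.$$
The two sums over $i$ cancel, and $\sum_n\varepsilon_n^2\le2D$. $\square$

### 3.2. A Generalized Case.

Small movement does not imply small growth, since a tiny entry can be doubled at almost no cost in $L$. We repair this with the following lemma, proved in Subsection 3.3. The idea is that movement at scale $2^{-k}$ is usually ignored, and with probability $2^{-k}$ is magnified by $2^k$.

**Lemma 3.2.** *Advice with total movement $L$ can be transformed online, using one random integer drawn in advance, into advice $\tilde\xi_j^t\in\Delta_K$ with the following properties.*

1. *All entries are at least $1/(KT)$, and $\tilde\xi^t=\tilde\xi^{t-1}$ whenever $v_t=0$.*
2. *$\mathbb E\,\tilde\xi_j^t(i)=(1-1/T)\xi_j^t(i)+1/(KT)$ for all $t,j,i$.*
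3. *The expected growth of $\tilde\xi$ is $O((1+L)\ln^2T)$.*

**Proof of Theorem 3.1.** Replace the advice in each block by that of its first round. This does not increase $L$, and it changes the total loss of each expert by at most $2L$. Apply Lemma 3.2 to the result and run Betting-Hedge on $\tilde\xi$.

The losses are fixed in advance, so by property 2 the transformation changes the expected total loss of each expert by at most 2. Apply Lemma 3.1 conditionally on the random integer, and then average using property 3. The choice $\beta=\min\{1/K,\sqrt{\ln N/(KD)}\}$ gives the theorem. $\square$

### 3.3. Proof of Lemma 3.2.

Let $c_t=\sum_{s\le t}v_s$. For $k\ge0$, a *$k$-window* is a maximal interval of rounds on which $\lfloor2^{k+1}c_t\rfloor$ is constant. The $k$-windows refine the $(k-1)$-windows and are the same for all experts. We now fix an expert and omit its index.

Let $a^{k,t}$ be the minimum of $\xi^s$ over the rounds $s\le t$ in the $k$-window of $t$. Then $a^{0,t}\le a^{1,t}\le\dots\le\xi^t$. Within a $k$-window,
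$$0\le a^{k,t-1}-a^{k,t}\le(\xi^{t-1}-\xi^t)_+,$$
so $|a^{k,t}|$ starts at 1 and falls by at most $v_t/2$ in round $t$. Hence $|a^{k,t}|\ge1-2^{-k-2}$. The layers $\ell^{k,t}=a^{k,t}-a^{k-1,t}\ge0$ therefore satisfy
$$|\ell^{k,t}|\le2^{-k-1},\qquad \sum_{k\ge1}\ell^{k,t}=\xi^t-a^{0,t}.\tag{3}$$

Draw one integer $k\ge1$, common to all experts, with probability $2^{-k}$. Put
$$\alpha^t=\frac{1-2^k|\ell^{k,t}|}{|a^{0,t}|},\qquad \zeta^t=2^k\ell^{k,t}+\alpha^ta^{0,t},\qquad \tilde\xi^t(i)=\Big(1-\frac1T\Big)\zeta^t(i)+\frac1{KT}.$$
Then $\zeta^t\in\Delta_K$, and property 1 is clear. By (3), $\mathbb E[2^k\ell^{k,t}]=\xi^t-a^{0,t}$, and so $\mathbb E\,\alpha^t=1$. This gives $\mathbb E\,\zeta^t=\xi^t$, which is property 2.

For property 3, consider one $k$-window. On it, $a^{k-1,t}=\min\{e,a^{k,t}\}$ for a fixed vector $e$. This $e$ is the minimum of the advice over the earlier part of the enclosing $(k-1)$-window, or the all-one vector if that part is empty. So $\ell^{k,t}=(a^{k,t}-e)_+$ is nonincreasing in $t$, and its mass falls by at most $v_t/2$ in round $t$. The same is true of $a^{0,t}$.

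The numerator of $\alpha^t$ is at least $1/2$ and its denominator is at least $3/4$. If $t-1$ and $t$ lie in the same $k$-window, it follows that
$$\zeta^t\le(1+2^kv_t)(1+v_t)\,\zeta^{t-1},$$
and the same inequality holds for $\tilde\xi$. Such a round adds at most $2^{k+1}v_t<1$ to the growth.

At most $\min\{T,2^{k+1}L\}$ rounds $t\ge2$ start a new $k$-window, and each of them adds at most $\ln(KT)$. Thus $\Gamma\le(1+\ln(KT))\min\{T,2^{k+1}L\}$. Finally, $K\le T$ and
$$\sum_{k\ge1}2^{-k}\min\{T,2^{k+1}L\}\le2L\lceil\log_2T\rceil+1.\qquad\square$$

## 4. Few Experts with Fast Advice.

We now aim at the squared deviation $V$, so we can no longer afford to freeze the advice within a block. Instead we split it into an *old* part $o_j^t=\min\{\xi_j^t,\xi_j^{t-1}\}$ and a *new* part $r_j^t=\xi_j^t-o_j^t\in[0,v_t]^K$.

For the old part we can use Lemma 2.2(a). The new part may not have been available in the previous round, so for it we use Lemma 2.2(b). The error there is linear in $\varepsilon$, but the size of the bet is proportional to $v_t$, and the product is again quadratic.

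For weights $x$, let $o^t=\sum_jx_jo_j^t$ and $r^t=\sum_jx_jr_j^t$, so that $p^t=o^t+r^t$. Define
$$\omega_i^t=\min\{o^t(i),\beta\}+K\beta\,o^t(i),\qquad \nu_i^t=\min\{r^t(i),\beta v_t\}+K\beta\,r^t(i).$$
Then $\omega^t\le2o^t\le2p^{t-1}$ and $\nu^t\le2r^t$, so the bets below are feasible. Also $|\omega^t|\le2K\beta$ and $|\nu^t|\le2K\beta v_t$.

> **Algorithm 2** Betting-Hedge2
>
> 1: Use the expert barrier and $\lambda=1920\cdot13^3$. In advance, give each block an independent label, uniform among 13. One label is Idle. For each round $t$ of the block there are four more: Estimate$(t)$, Replay$(t-1,\omega^t/4)$, Replay$(t,\nu^t/4)$ and Drop$(t,(\omega^t+\nu^t)/4)$.
>
> 2: In block $n$, use the weights $x^n$ of (1).
>
> 2a: An Estimate label is always carried out and gives $\hat g^n$. For any other label, $\hat g^n=0$.
>
> 2b: A bet label is carried out only if blocks $n-1$ and $n+1$ exist and are both Idle.
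>
> 2c: All remaining rounds are plain.

A bet of block $n$ involves only rounds in $[3n-4,3n+1]$. Hence different operations never share a round. Moreover $x^{n-1}=x^n=x^{n+1}$ whenever the bet is carried out, so the weights are fixed during it.

**Theorem 4.1.** *With $\beta=\min\{1/K,\sqrt{\ln N/(K(D+V))}\}$, the static regret of* Betting-Hedge2 *is*
$$O\big(\sqrt{K(D+V)\ln N}+N\ln(NT)\big).$$

**Proof.** Let $w_i^t=\min\{o^t(i),\beta\}+\min\{r^t(i),\beta v_t\}$, and note that $|w^t|\le3K\beta$. As a function of the weights, define
$$H_t(x)=\sum_i(\omega_i^t+\nu_i^t)(u_i^t)^2=\sum_iw_i^t(u_i^t)^2+K\beta\sigma_t^2.$$
We need the following lemma, proved in Subsection 4.1.

**Lemma 4.1.** *For all $n\ge2$ and $t\ge2$, $H_t(x^n)\le20H_t(x^{n-1})$.*

At a cost of 2 in the regret, we may assume $\pi_j\ge1/(NT)$ for all $j$. Then $\Psi_M(\pi)\le\lambda(\beta^{-1}\ln N+N\ln(NT))$. The regularizer does not change with $n$, and $x^n$ is independent of the labels of blocks $n,n+1,\dots$. By (2) and Fact 1, the regret is at most $13\Psi_M(\pi)+13\sum_n\mathbb E\,\mathrm{St}_n(\hat g^n)$ plus the expected cost of the bets.

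The first and last blocks contribute $O(1)$ by Lemma 2.1. Fix any other block $n$, and put $\varepsilon_n=\varepsilon[3n-4,3n+1]$. Below, sums over $t$ run over this block.

Suppose that Estimate$(t)$ is performed and $A_t=i$. Then $\hat g^n$ is the average of the vectors $\frac{2Z}{p_i^t}(o_j^t(i))_j$ and $\frac{2Z}{p_i^t}(r_j^t(i))_j$. Apply Lemma 2.1 to them with $b=1$ and $b=v_t$ respectively. By convexity,
$$\mathrm{St}_n(\hat g^n)\le\frac{2Z^2w_i^t}{\lambda p_i^t}.$$
Using (2), and the fact that $t\mapsto t'$ permutes the block, we get
$$13\,\mathbb E[\mathrm{St}_n(\hat g^n)\mid x^n]\le\frac2\lambda\sum_t\sum_iw_i^t\big(2(u_i^t)^2+2\varepsilon_n^2+\sigma_{t'}^2\big)\le\frac6\lambda\sum_tH_t(x^n)+\frac{36K\beta\varepsilon_n^2}\lambda.\tag{4}$$

Each of the nine bets of block $n$ is carried out with probability $13^{-3}$, independently of $x^{n-1}$, and it then uses the weights $x^{n-1}$. The cost of Drop is linear in $m$, and $v_t\le\varepsilon_n$. So by the two parts of Lemma 2.2, the expected cost of these bets given $x^{n-1}$ is at most
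$$13^{-3}\sum_t\Big(-\frac1{16}H_t(x^{n-1})+3K\beta\varepsilon_n^2\Big).\tag{5}$$

Since $120/\lambda=13^{-3}/16$, Lemma 4.1 shows that the expectations of (4) and (5) sum to at most $O(K\beta\varepsilon_n^2)$. Each $\varepsilon_n$ is a sum of ten terms, and each term occurs for at most two values of $n$. Thus $\sum_n\varepsilon_n^2\le20(D+V)$. The regret is therefore
$$O\big(\beta^{-1}\ln N+N\ln(NT)+K\beta(D+V)\big),$$
and the theorem follows since $K\le N$. $\square$

### 4.1. Proof of Lemma 4.1.

Let $\rho_j=x_j^n/x_j^{n-1}$ and $\delta=\max_j|\rho_j-1|$. The optimality conditions for (1) give
$$\langle\hat g^{n-1},x^{n-1}-x^n\rangle=\langle\nabla\Psi_n(x^n)-\nabla\Psi_n(x^{n-1}),x^n-x^{n-1}\rangle\ge\lambda\sum_j\frac{(\rho_j-1)^2}{\rho_j}\ge\frac{\lambda\delta^2}{1+\delta}.$$
The left side is at most $\delta\sum_jx_j^{n-1}|\hat g_j^{n-1}|\le2\delta$. Hence $\delta\le1$, and so $x^n\le2x^{n-1}$.

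Let $c=\omega^t+\nu^t$. Use primes for quantities computed from $x^n$, and no primes for those computed from $x^{n-1}$. Then $c'\le2c$, $p'\le2p$ and $|c'|\le4K\beta$. By Jensen's inequality, $(\mu'-\mu)^2\le\sum_ip_i'u_i^2\le2\sigma^2$. As $u_i'=u_i-(\mu'-\mu)$,
$$H_t(x^n)\le2\sum_ic_i'u_i^2+4|c'|\sigma^2\le4H_t(x^{n-1})+16K\beta\sigma^2\le20H_t(x^{n-1}).\qquad\square$$

## 5. Dynamic Strategies.

**Theorem 5.1.** $R(D,S,V)\le R(D,0,V)+O\big(\min\{S,\sqrt S\}\sqrt{KT\ln(NT)}\big)$.

**Proof.** We first recall the guarantee of Exp4 [1] with fixed share [6]. Run Hedge with rate $\eta$ on the nonnegative estimates $\hat g_j=(1+y_t)\xi_j^t(A_t)/p^t_{A_t}$, and mix in the uniform distribution with weight $1/T$ after each update. In every round,
$$\langle\hat g,x^t-\pi^t\rangle\le\frac\eta2\sum_jx_j^t\hat g_j^2+\frac1\eta\Big(\mathrm{RE}(\pi^t\|x^t)-\mathrm{RE}(\pi^t\|x^{t+1})+\frac2T\Big).$$
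The sum over $j$ has expectation at most $4K$. The entropy differences add up to at most $\ln N+S\ln(NT)$, as in the proof of Theorem 4.1 of [7]. With the best $\eta$ the regret is $O(\sqrt{KT(1+S)\ln(NT)})$, which settles the case $S\ge1$.

Now let $0<S<1$ and $s=S/2$. The vector $\min_t\pi^t$ has mass at least $1-s$. So we can write $\pi^t=(1-s)\bar\pi+s\tilde\pi^t$, where $\bar\pi$ is a fixed distribution and the distributions $\tilde\pi^t$ have total movement at most 2. Toss one coin before the game. With probability $s$ run the algorithm above, tuned for movement 2, and otherwise run an optimal static algorithm. By linearity, the regret is at most $(1-s)R(D,0,V)+O(s\sqrt{KT\ln(NT)})$. $\square$

To get the upper bound of Theorem 1.1, bound $R(D,0,V)$ by the best of Theorem 3.1 (with $L\le\sqrt{VT}$), Theorem 4.1, and the Exp4 bound just recalled.

## 6. Lower Bounds.

**Theorem 6.1.** *Up to an absolute constant factor, $R(D,S,V)$ is at least each of the following:*

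*(a) $\sqrt{KD}$;*

*(b) $\min\{N,K(1+\sqrt{VT}),\sqrt{KT}\}$;*

*(c) $\min\{S,\sqrt S\}\sqrt{KT}$, if $S\le\min\{D,T/K\}$;*

*(d) $\sqrt{K\min\{V,(D^2T)^{1/3}\}}$, if $K\ge5$.*

This gives the lower bound of Theorem 1.1. The term $\sqrt{KV}$ comes from (d) if $V\le(D^2T)^{1/3}$. If instead $V\le N^2/K$, it is at most twice the quantity in (b).

For (b) and (c) we start from the *base losses*, which are $0$ for action 1 and $1/4$ for all other actions. A *needle* consists of a window of $n$ consecutive rounds and an action $i\ne1$. *Planting* it lowers the loss of $i$ to $-1/4$ in that window, which adds at most $1/2$ to the deviation of the losses. The following lemma is proved in Subsection 6.1.

**Lemma 6.1.** *Fix the advice and $P$ needles, no two of which share a (round, action) pair. Suppose that the offline algorithm can achieve loss $0$ on the base losses, and loss $-an/4$ when any one needle is planted. Then every player has regret at least $a\min\{P,n\}/8$ on one of these $P+1$ instances.*

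**Proof of Theorem 6.1.** By *fixed experts* we mean that expert $i\le K$ always recommends action $i$ and the others copy expert 1.

(a) By [1, Theorem 5.1], for $K\le T$ every player has regret at least $\sqrt{KT}/20$ against the best action on some loss sequence in $[0,1]^K$. Use fixed experts and multiply these losses by $\sqrt{D/(4T)}$.

(b) With fixed experts, the single window $[T]$, $P=K-1$ and $a=1$, Lemma 6.1 gives $\Omega(K)$. Let $X=\min\{N,K\sqrt{VT},\sqrt{KT}\}$. It remains to prove $\Omega(X)$ when $X\ge8K$.

Take $m=\lfloor X/(8K)\rfloor$ disjoint windows of length
$$n=2\lfloor T/(2m)\rfloor\ge T/(2m)\ge4X,$$
and all $P=m(K-1)=\Omega(X)$ needles on them. Give each needle its own expert, which is possible since $P<N$. In the $\tau$-th round of the needle's window, this expert puts mass $\frac2n\min\{\tau,n-\tau\}$ on the needle's action. All other mass, of all experts and in all rounds, is on action 1.

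Then $v_t\le4/n$, so $\sum_tv_t^2\le64m^2/T\le V$. Lemma 6.1 applies with $a=1/2$ and gives $\Omega(X)$.

(c) Let $S>0$ and use fixed experts. Take $m=\lceil S\rceil$ segments of length $T'=\lfloor T/m\rfloor\ge K/4$. In each segment take $\lceil\sqrt{T'/K}\rceil$ disjoint windows of the largest possible common length $n$, and all needles on them. Then both $P$ and $n$ are $\Omega(\sqrt{KT'})$.

The offline algorithm follows expert 1, except that during a planted needle it moves weight $a=S/(4m)$ to the needle's action. Apply Lemma 6.1 to the segments in order, each time with the earlier segments fixed. The offline movement is at most $4am=S$, and the deviation of the losses is at most $m/2\le D$. The regret is
$$\Omega\big(ma\sqrt{KT/m}\big)=\Omega\big(\min\{S,\sqrt S\}\sqrt{KT}\big).$$

Part (d) is proved in Subsection 6.2. $\square$

### 6.1. Proof of Lemma 6.1.

Let $Q$ be the expected number of plays of actions other than 1 under the base losses. The regret there is $Q/4$, so we are done if $Q\ge aP/2$.

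Otherwise some needle is touched with probability at most $a/2$. Planting it does not change this probability, since the player's view is the same until the first touch. The player's expected loss is then at least $-an/8$, while the offline loss is $-an/4$. $\square$

### 6.2. Proof of Theorem 6.1(d).

We hide an $n$-round bandit problem in $n$ isolated *test rounds*, between which the losses can be rearranged slowly. The difficulty is that a player may profit from slow losses just before or after a test, as our own algorithms do. The construction rules this out.

Let $n=\lfloor\min\{V,(D^2T)^{1/3}\}/8\rfloor$. If $n<\max\{D,K\}$, the claim follows from (a) and (b), so assume $n\ge\max\{D,K\}$. Put
$$w=\lceil2n/D\rceil\le3n/D,\qquad \kappa=\frac1{5w},\qquad K'=K-3\ge2,\qquad \gamma=\frac1{16}\sqrt{K'/n}.$$

*The environments.* Actions $1,\dots,K'$ are *test actions*, and the other three are *shelters*. At any time one shelter $s$ is current. At rest, all experts recommend $s$, and the loss vector is $z^s$, which is $1/2$ on $s$ and $1$ elsewhere.

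Divide time into slots of $2w$ rounds. Until $n$ slots have been active, each slot is *active* independently with probability $\kappa$. All rounds outside active slots are at rest.

In the $k$-th active slot, draw $s'$ uniformly from the two other shelters, and draw independent bits $b_i^k$ for $i\in[K']$. Let $z^*$ be $(1+b_i^k)/4$ on test action $i$, $1/2$ on $s$, $0$ on $s'$, and $1$ on the third shelter. The losses move linearly from $z^s$ to $z^*$, which they reach in round $w$ of the slot. This is the test round. They then move linearly to $z^{s'}$, which they reach in round $2w$, and $s'$ becomes current.

All experts recommend $s$ before the test and $s'$ after it. In the test, expert $i\le K'$ recommends action $i$, and the others copy expert 1.

In environment $0$ all bits are fair. In environment $j\in[K']$ the bits $b_j^k$ have mean $1/2-\gamma$ instead. Every realization has $\sum_td_t^2\le2n/w\le D$ and $\sum_tv_t^2\le8n\le V$. So it suffices to bound the expected regret from below in one environment.

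*The cost of ignoring the advice.* Let $n'$ be the number of tests, and let $U_j$ be the number of tests in which the player picks $j$. Let $W$ be the number of non-test rounds of active slots in which it departs from the common advice. Write $\mathrm{Reg}_j$ for the expected regret in environment $j$ against expert $\max\{j,1\}$. We claim that
$$\mathrm{Reg}_0\ge\tfrac14\mathbb E_0W,\qquad \mathrm{Reg}_j\ge\tfrac14\mathbb E_j\big[W+\gamma(n'-U_j)\big]\quad(j\ge1).\tag{6}$$

Call a slot *probed* if the player departs from $s$ in one of its first $w-1$ rounds. We compare the regret in each slot with that slot's share of the right side of (6).

- An unprobed active slot pays its share in expectation. After the test, every other action is worse than $s'$ by at least $1/4$. In the test, the player's choice is independent of $s'$ and $b^k$. So each shelter has expected loss $1/2$, each test action other than $j$ has expected loss $3/8$, and action $j$ has expected loss $3/8-\gamma/4$.
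- A probed active slot falls short of its share by at most $3w/4+1$. The shortfall is at most $3/4$ in each round before the test, at most $1$ in the test, and nothing afterwards.
- An inactive slot has no share. Its regret is nonnegative, and it is at least $1/2$ if the slot is probed.

Until its first probe in a slot, and before round $w$, the player sees the same advice and the loss $1/2$ whether or not the slot is active. Thus, while fewer than $n$ slots have been active, probing a slot is independent of its being active. Given that such a slot is probed, its expected regret exceeds its expected share by at least
$$(1-\kappa)/2-\kappa(3w/4+1)\ge0.$$
This proves (6).

*The information bound.* If $\mathbb E_0W\ge n$, then $\mathrm{Reg}_0\ge n/4\ge\sqrt{Kn}/4$. Assume otherwise. We finish with the argument of [1].

Let $N_j$ be the number of active slots in which action $j$ is played at least once. Then $\sum_{j\le K'}\mathbb E_0N_j\le n+\mathbb E_0W\le2n$. The active slots and the shelters have the same law in all environments. Given them, the bit $b_j^k$ affects the observations only if $j$ is played in the $k$-th active slot. By the chain rule, the relative entropy between the laws of the schedule and the player's history in environments $0$ and $j$ is at most
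$$-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_0N_j\le4\gamma^2\,\mathbb E_0N_j.$$
Pinsker's inequality gives $\mathbb E_jU_j\le\mathbb E_0U_j+n\gamma\sqrt{2\mathbb E_0N_j}$. Averaging over $j$,
$$\frac1{K'}\sum_{j=1}^{K'}\mathbb E_jU_j\le\frac n{K'}+2n\gamma\sqrt{\frac n{K'}}\le\frac{5n}8.$$

Finally, $T\ge512n^3/D^2\ge40nw^2$, so there are at least $4n/\kappa$ slots. A Chernoff bound gives $\Pr[n'<n]\le e^{-n}$, and hence $\mathbb E\,n'\ge3n/4$. By (6), some $j$ has
$$\mathrm{Reg}_j\ge\frac\gamma4\cdot\frac n8=\frac{\sqrt{K'n}}{512}=\Omega(\sqrt{Kn}).\qquad\square$$

**Remark 6.1.** *The advice in the proof of (b) has total movement at most $4m$. The same proof therefore gives $\Omega(\min\{N,K(1+L),\sqrt{KT}\})$ under a budget $L$ on the total movement. So Theorem 3.1 is tight up to logarithmic factors whenever $K(1+L)\le\min\{N,\sqrt{KT}\}$.*

**Remark 6.2.** *We have not determined the minimax regret outside the conditions of Theorem 1.1. In particular, when $V$ exceeds both $(D^2T)^{1/3}$ and $N^2/K$, our upper bound contains $\sqrt{KV}$, while (d) gives only $\sqrt K\,(D^2T)^{1/6}$.*
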